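# A short proof of the Klaassen–van Zwet inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klaassen and van Zwet (1984) improved the Cramér–Rao bound for an i.i.d. sample by adding a term containing the integrated mean square error of an estimator of a multiple of the score function. They assume differentiability in quadratic mean with positive information, local uniform integrability of the squared estimator, and a score that has mean zero given a sufficient statistic for the nuisance parameter. We give a short, self-contained proof under the same assumptions. Evaluated at one extra observation, their score estimator is an orthogonal projection. Testing this projection against the score and against itself yields the inequality, and identifies the difference between its two sides as a single variance.

KEY WORDS & PHRASES: Cramér–Rao inequality, score function, adaptation, exchangeability.

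## 1. THE KLAASSEN–VAN ZWET INEQUALITY.

Consider an i.i.d. sample $X_1,\dots,X_N$ from a density $f(\cdot;\eta,\theta)$ relative to a σ-finite measure $\mu$ on $\mathbb R$. Here $\theta$ lies in an open set $\Theta\subset\mathbb R$, and $\eta$ is a nuisance parameter in an arbitrary set $H$. Let $T_N=T_N(X_1,\dots,X_N)$ be an estimator of $\theta$ whose mean $\chi(\eta,\theta)=E_{\eta\theta}T_N$ is always finite. We write $\sigma^2_{\eta\theta}$ for variance and $\dot\chi$ for $\partial\chi/\partial\theta$.

The assumptions are those of Klaassen and van Zwet (1984). First, the model has a score function $\tau$ in quadratic mean, with positive information:

$$
\lim_{t\to0}\int\Big[\frac{f^{1/2}(x;\eta,\theta+t)-f^{1/2}(x;\eta,\theta)}{t}-\tfrac12\tau(x;\eta,\theta)f^{1/2}(x;\eta,\theta)\Big]^2d\mu(x)=0,\tag{1.1}
$$

$$
I_\eta(\theta)=E_{\eta\theta}\,\tau^2(X_1;\eta,\theta)>0.\tag{1.2}
$$

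Condition (1.1) makes $I_\eta(\theta)$ finite. Second, if $E_{\eta\theta}T_N^2<\infty$, there is an $\varepsilon>0$ such that

$$
\lim_{C\to\infty}\ \sup_{|t|<\varepsilon}E_{\eta,\theta+t}\,T_N^2\,1_{\{|T_N|\ge C\}}=0.\tag{1.3}
$$

Third, for each fixed $\theta$ we are given a statistic $\psi(X_1;\theta)$ that is sufficient for $\eta$. With $Y_j=\psi(X_j;\theta)$, the orthogonality condition is

$$
E_{\eta\theta}\big(\tau(X_1;\eta,\theta)\mid Y_1\big)=0\quad\text{a.s.}\tag{1.4}
$$

The inequality compares the function

$$
J(x;\eta,\theta)=\frac{\dot\chi(\eta,\theta)}{I_\eta(\theta)}\,\tau(x;\eta,\theta)\tag{1.5}
$$

with an estimator built from $T_N$. Let $Y_{-i}=(Y_j:1\le j\le N,\ j\ne i)$, and put

$$
a_i(x,y)=E_{\eta\theta}(T_N\mid X_i=x,\,Y_{-i}=y),\qquad b_i(v,y)=E_{\eta\theta}(T_N\mid Y_i=v,\,Y_{-i}=y),
$$

$$
J_N(x;\theta)=\sum_{i=1}^N\big\{a_i(x,Y_{-i})-b_i(\psi(x;\theta),Y_{-i})\big\}.\tag{1.6}
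$$

Sufficiency allows versions of $a_i$ and $b_i$ that do not involve $\eta$, so $J_N$ can be computed from the sample when $\theta$ is known. The proof below works for any measurable versions.

**THEOREM 1.1** (Klaassen and van Zwet). *Let $\psi(X_1;\theta)$ be sufficient for $\eta$ for each fixed $\theta$. At every $(\eta,\theta)$ where (1.1)–(1.4) hold,*

$$
\sigma^2_{\eta\theta}(T_N)\ \ge\ \frac{\dot\chi^2(\eta,\theta)}{NI_\eta(\theta)}+\frac1N\,E_{\eta\theta}\int\{J_N(x;\theta)-J(x;\eta,\theta)\}^2f(x;\eta,\theta)\,d\mu(x).\tag{1.7}
$$

If the variance is infinite, (1.7) is read as trivially true. Otherwise the existence of $\dot\chi(\eta,\theta)$ is part of the assertion.

After differentiating $\chi$, the original proof splits off the Cramér–Rao term and bounds the variance of the residual $T_N-N^{-1}\sum J(X_i;\eta,\theta)$ in three stages. It passes to a conditional variance, applies the projection lemma of Hájek (1968) conditionally, and merges the resulting $N$ terms by the Cauchy–Schwarz inequality under the integral sign.

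The proof given here needs neither that decomposition nor the three bounds. We regard the variable $x$ in (1.7) as an extra observation $X_0$, which may be interchanged with any $X_i$. This gives one identity, (2.3), for the inner products of $J_N(X_0;\theta)$ with test variables. Two choices of the test variable prove the theorem. Once $\chi$ has been differentiated, the only inequality used is that a variance is nonnegative, so we also obtain the exact remainder in (1.7); see (2.6).

Several ingredients are borrowed. Adjoining an independent observation and substituting it for a sample point is familiar from Efron and Stein (1981) and Steele (1986). The orthogonality of centered independent summands, which we use once, also underlies Hájek's lemma. The view of information bounds as projections is classical; see Lenstra (2005). Averages of an estimated influence function, akin to $\overline W$ below, serve to construct estimators in Schick (1986) and Klaassen (1987). The derivative formula (2.1) is standard (Ibragimov and Has'minskii (1981), Lemma I.7.2). We prove it in full, using the same difference of squares as Klaassen and van Zwet. What we contribute is the identity (2.3) and the derivation of (1.7) from it.

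The symmetric location case of (1.7) is due to Klaassen (1981), and models without orthogonality are treated by Klaassen, van der Vaart and van Zwet (1988). We have not examined the proofs in these two works. Our comparison is with the 1984 proof, the only proof of the general theorem 1.1 that we have seen.

Klaassen and van Zwet also give a variant in which (1.4) is replaced by

$$
\int\tau(x;\eta,\theta)f^{1/2}(x;\eta,\theta)f^{1/2}(x;\eta',\theta)\,d\mu(x)=0\quad\text{for all }\eta'\in H.\tag{1.8}
$$

Let $\mathcal Q_{\eta\theta}$ be the family of distributions with densities proportional to $f^{1/2}(\cdot;\eta,\theta)f^{1/2}(\cdot;\eta',\theta)$, where $\eta'$ runs over the points of $H$ for which this product has positive integral. Call $Y_1$ complete for $\mathcal Q_{\eta\theta}$ if any function of $Y_1$ with mean zero under every member of the family vanishes a.s. under every member.

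**THEOREM 1.2** (Klaassen and van Zwet). *Let $\psi(X_1;\theta)$ be sufficient for $\eta$ for each fixed $\theta$. Then (1.7) is valid at every $(\eta,\theta)$ where (1.1)–(1.3) and (1.8) hold and $Y_1$ is complete for $\mathcal Q_{\eta\theta}$.*

Both theorems are proved in section 2. Section 3 illustrates the argument in the symmetric location model.

## 2. PROOFS.

Fix $(\eta,\theta)$ and drop it from the notation. Write $T=T_N$ and assume, as we may, that $ET^2<\infty$. We start with the classical formula

$$
\dot\chi=E\Big(T\sum_{i=1}^N\tau(X_i)\Big).\tag{2.1}
$$

Put $r_t=f^{1/2}(\cdot;\eta,\theta+t)$ and $s_t=\prod_{i=1}^N r_t(x_i)$, and take norms and inner products in $L^2(\mu^N)$. As $t\to0$,

$$
\frac{s_t-s_0}{t}=\sum_{i=1}^N\ \frac{r_t(x_i)-r_0(x_i)}{t}\prod_{j<i}r_t(x_j)\prod_{j>i}r_0(x_j)\ \longrightarrow\ \tfrac12\,s_0\sum_{i=1}^N\tau(x_i)
$$

in norm, because the factors involve separate variables and each converges in $L^2(\mu)$ by (1.1). For $|t|<\varepsilon$,

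$$
\|Ts_t-Ts_0\|\le C\|s_t-s_0\|+2\sup_{|u|<\varepsilon}\|T1_{\{|T|\ge C\}}s_u\|.
$$

Letting $t\to0$ and then $C\to\infty$, we see from (1.3) that $Ts_t\to Ts_0$ in norm. The difference quotient of $\chi$ equals $\langle (s_t-s_0)/t,\ Ts_t+Ts_0\rangle$, and (2.1) follows.

**Proof of theorem 1.1.** Let $X_0$ be a further independent observation from $f$. Put $Y_0=\psi(X_0)$, $Y=(Y_0,\dots,Y_N)$ and

$$
W=J_N(X_0).
$$

The expected integral in (1.7) is then $E\{W-J(X_0)\}^2$. For any function $U$ of $(X_0,\dots,X_N)$, let $U^{(i)}$ be the result of interchanging $X_0$ and $X_i$. All sums below run over $i=1,\dots,N$.

The triple $(T^{(i)},X_0,Y_{-i})$ is distributed as $(T,X_i,Y_{-i})$ and is independent of $Y_i$. Hence $E(T^{(i)}\mid X_0,Y)=a_i(X_0,Y_{-i})$ and $E(T^{(i)}\mid Y)=b_i(Y_0,Y_{-i})$. Definition (1.6) therefore reads

$$
W=E(Z\mid X_0,Y)-E(Z\mid Y),\qquad Z=\sum T^{(i)}.\tag{2.2}
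$$

In other words, $W$ is the orthogonal projection of $Z$ on the space $L$ of square integrable functions $U$ of $(X_0,Y)$ with $E(U\mid Y)=0$. Since an interchange preserves the joint distribution, $E(T^{(i)}U)=E(TU^{(i)})$, and so

$$
E(WU)=E(ZU)=E\Big(T\sum U^{(i)}\Big)\qquad\text{for all }U\in L.\tag{2.3}
$$

First take $U=\tau(X_0)$, which lies in $L$ by (1.4) and independence. By (2.1) and (2.3), $E(W\tau(X_0))=\dot\chi$. As $J=\dot\chi\tau/I$, expanding the square gives

$$
E\{W-J(X_0)\}^2=EW^2-\dot\chi^2/I.\tag{2.4}
$$

Now take $U=W$. An interchange only permutes the coordinates of $Y$, so $W^{(i)}$ is a function of $(X_i,Y)$ with $E(W^{(i)}\mid Y)=0$. The $X_i$ are conditionally independent given $Y$, because the pairs $(X_k,Y_k)$ are independent. Thus $W^{(1)},\dots,W^{(N)}$ are centered and uncorrelated, and each is distributed as $W$. Their average $\overline W$ has variance $EW^2/N$. By (2.3), its covariance with $T$ is also $EW^2/N$. Hence

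$$
\sigma^2(T-\overline W)=\sigma^2(T)-EW^2/N.\tag{2.5}
$$

Eliminating $EW^2$ from (2.4) and (2.5), we obtain

$$
\sigma^2(T)=\frac{\dot\chi^2}{NI}+\frac1N\,E\{J_N(X_0)-J(X_0)\}^2+\sigma^2(T-\overline W).\tag{2.6}
$$

The last term is nonnegative, which proves (1.7). ∎

**Proof of theorem 1.2.** As in the original paper, we deduce (1.4) from completeness. By the factorization theorem, sufficiency means that $f(x;\eta',\theta)=g_{\eta'}(\psi(x))h(x)$ a.e. $[\mu]$ for each $\eta'$, with $g_{\eta'},h\ge0$. Given $\eta'$, let $\ell=(g_{\eta'}/g_\eta)^{1/2}$ where $g_\eta>0$, and $\ell=0$ elsewhere. Then $E\ell^2(Y_1)\le1$ and

$$
f^{1/2}(x;\eta,\theta)f^{1/2}(x;\eta',\theta)=\ell(\psi(x))f(x;\eta,\theta)\quad\text{a.e. }[\mu].
$$

For $m(Y_1)=E(\tau(X_1)\mid Y_1)$, condition (1.8) gives

$$
E\big(m(Y_1)\ell(Y_1)\big)=E\big(\tau(X_1)\ell(Y_1)\big)=0.
$$

So $m(Y_1)$ has mean zero under every member of $\mathcal Q_{\eta\theta}$. By completeness it vanishes a.s. under the member with $\eta'=\eta$. This is (1.4), and theorem 1.1 applies. ∎

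## 3. THE SYMMETRIC LOCATION MODEL.

Let $f(x;\eta,\theta)=\eta(x-\theta)$, where $\eta$ is an even, absolutely continuous Lebesgue density with derivative $\eta'$ and $I_\eta=\int(\eta'/\eta)^2\eta\,dx<\infty$. Such a family satisfies (1.1) with $\tau(x;\eta,\theta)=-(\eta'/\eta)(x-\theta)$ (Lehmann and Romano (2005), Corollary 12.2.1). Also $I_\eta>0$, since $\eta$ is not constant. The statistic $|X_1-\theta|$ is sufficient for $\eta$, and (1.4) holds because $\eta'/\eta$ is odd.

Let $T_N$ be translation equivariant with finite variance. Changing $\theta$ merely shifts its distribution, so (1.3) holds and $\dot\chi=1$.

Take $\theta=0$. Given the absolute values, the signs of the observations are independent and uniform. Thus $L$ consists of the square integrable functions of $(X_0,|X_1|,\dots,|X_N|)$ that are odd in $X_0$, and the projection (2.2) is an average over sign changes:

$$
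J_N(x;0)=2^{-N}\sum_{i=1}^N\ \sum_{e\in\{-1,1\}^N}e_i\,T_N(e_1X_1,\dots,e_{i-1}X_{i-1},\,e_ix,\,e_{i+1}X_{i+1},\dots,e_NX_N).\tag{3.1}
$$

Identity (2.6) becomes

$$
\sigma^2_{\eta0}(T_N)=\frac1{NI_\eta}+\frac1N\,E_{\eta0}\int\Big\{J_N(x;0)+\frac{\eta'(x)}{I_\eta\,\eta(x)}\Big\}^2\eta(x)\,dx+\sigma^2_{\eta0}(T_N-\overline W).\tag{3.2}
$$

Dropping the last term gives the inequality of Klaassen (1981). If $\eta$ has finite variance and $T_N$ is the sample mean, then (3.1) gives $J_N(x;0)=x$. In that case $\overline W=T_N$, and (1.7) is an equality for every $N$.
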